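# Adapting Sparse Bayesian Networks to Local Changes: Minimax Deviance under Faithfulness or Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network on $n$ variables, with bounded in-degree and alphabet, generates a stream of complete observations. At unknown times, unknown nodes receive new parents or new tables, at an average rate of $\sigma$ per observation. We ask how closely a learner who knows the initial network can follow the stream in Kullback–Leibler divergence. We give two methods that, tuned to $\sigma$, have average error $O(\sigma\log(n+1/\sigma))$.

The first runs in polynomial time and reports a mixture of networks. It assumes a fixed faithfulness margin and stationary periods of at least logarithmic length. The second reports a single network and needs neither assumption. It requires bounded Markov boundaries and tables bounded away from zero, and it makes polynomially many calls to an ordinary static score maximiser. It therefore runs in polynomial time for forests. A lower bound shows that the rate is optimal in both settings, up to constant factors, on streams of length at least $\log n$, until it reaches the trivial level $n$.

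**Keywords:** Bayesian networks, adaptation, non-stationary data, Markov equivalence, minimax rates.

## 1 Introduction

A Bayesian network (BN) describes a system as a collection of separate mechanisms. When one of them is replaced, most of what has been learned remains true, and the cost of catching up ought to depend on the size of the change and hardly at all on the size of the system. Nielsen and Nielsen (2006), and the technical report extending that paper, turned this idea into a learning problem. They defined the *deviance* of a method as its average distance from the currently generating network, and proposed to detect the affected nodes and relearn only those.

Their correctness theorem assumes an error-free change detector and error-free independence tests, and gives no bound on the deviance. Their experiments indicate that missed changes damage long-term performance. They also point out that score-based adaptation lacks a formal basis, since the usual scores presuppose a single distribution.

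Later work includes estimators for time-varying graphs (Robinson and Hartemink 2010; Kolar et al. 2010), and studies of how quickly a model with the correct causal directions adapts (Bengio et al. 2019; Le Priol et al. 2020). The closest guarantees that we know of are the following. Bhattacharyya et al. (2024) use online learning to fit trees and networks with a known chordal skeleton efficiently, from stationary data. Gafni et al. (2026) obtain nearly minimax bounds for tracking a mean through multiple change points. Efficient methods for tracking structured experts (György et al. 2005) pay for a whole new structure at each switch, which here means a factor of order $n$. A Bayesian mixture over all sequences of networks, in the manner of Willems (1996), avoids this factor, but has superexponentially many states.

The obstacle is that a change is local only in the generating graph, and the data need not identify that graph. In an equivalent graph, a single change can alter every table. We overcome this in two ways, for bounded in-degree and alphabet.

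- For networks with a fixed faithfulness margin and shifts a logarithmic distance apart, we obtain a logarithmic cost per changed mechanism in polynomial time. Degrees may be unbounded and tables may contain zeros.
- For networks with bounded Markov boundaries and tables bounded away from zero, we obtain the same cost by a reduction to static score maximisation. No faithfulness is needed, and shifts may occur at every step.

Neither method is told when or where a change occurs. We also show that the cost cannot be lowered by more than a constant factor.

## 2 Preliminaries

Let $V$ be a set of $n\ge3$ variables with states $0,\dots,r-1$. A BN $\mathcal B$ consists of a DAG and a table $p_v(x_v\mid x_{\mathrm{pa}(v)})$ for each node $v$. The *mechanism* of $v$ is its parent set together with its table, and its *family* is $\{v\}\cup\mathrm{pa}(v)$. All networks have in-degree at most $d\ge 1$. We use the same letter for a network and its distribution when no confusion can arise. The *moral graph* joins any two nodes that lie in a common family.

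Two DAGs are *equivalent* if they have the same skeleton and v-structures. An arc $u\to v$ with $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$ is *covered*, and reversing it gives an equivalent DAG (Chickering 1995). The *chain components* of a DAG are the connected components of the arcs that are reversed in some equivalent DAG. An acyclic orientation without v-structures is called *moral*.

**Theorem 1** (Andersson et al. 1997). *The skeleton on each chain component $\tau$ is chordal, and all nodes of $\tau$ have the same set $\Pi_\tau$ of parents outside $\tau$. The equivalent DAGs are exactly those obtained by giving each chain component a moral orientation, independently of the others.*

A moral orientation of a connected chordal graph has exactly one source, and any complete set comes first in a topological order of some moral orientation (Tarjan and Yannakakis 1984). The largest in-degree in a moral orientation is one less than the size of a largest clique. Hence equivalent DAGs have the same largest in-degree.

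We use the *fixed-share mixer* of Herbster and Warmuth (1998). It has $m$ options with weights $\omega(i)\ge\alpha/m$, where $\alpha\le 1/2$. If option $i$ gives the next observation likelihood $f_i>0$, the mixer gives it $p=\sum_i\omega(i)f_i$, and then sets
$$\omega(i)\leftarrow(1-\alpha)\,\omega(i)f_i/p+\alpha/m .$$
Weights never exceed 1. So over any $\ell$ consecutive steps, and for any option $i$,
$$\sum\log\frac{f_i}{p}\le\log\frac1{\omega_{\rm start}(i)}+2\alpha\ell. \tag{1}$$

Logarithms are natural. Running times count arithmetic operations, including $\exp$ and $\log$.

## 3 The Adaptation Problem

A *stream* is a sequence of networks $\mathcal B_0,\dots,\mathcal B_T$, fixed in advance, with distributions $P_t$. The observations $x_t\sim P_t$, $1\le t\le T$, are independent. A *shift* is a time $t$ with $\mathcal B_t\ne\mathcal B_{t-1}$. Put
$$S=\sum_{t=1}^T\#\{v:\text{the mechanism of }v\text{ differs in }\mathcal B_{t-1}\text{ and }\mathcal B_t\},\qquad \sigma=S/T .$$
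For any other sequence of networks $R$, the number $S(R)$ is defined in the same way.

The learner is given $\mathcal B_0$. A learner without prior knowledge can take $\mathcal B_0$ to be the empty network with uniform tables, at the price of a shift at time 1 and at most $n$ more changes. Before seeing $x_t$, the learner reports a distribution $Q_t$. Its deviance is
$$\mathrm{dev}=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{KL}(P_t\,\|\,Q_t).$$
This is the predictive form of Nielsen and Nielsen's criterion. Always reporting the uniform distribution gives $\mathrm{dev}\le n\log r$.

We consider two kinds of network. For distinct $u,v$ and $Z\subseteq V\setminus\{u,v\}$, let
$$\mathrm{dep}(u,v\mid Z)=\max_x\,\bigl|P(x_u,x_v,x_Z)P(x_Z)-P(x_u,x_Z)P(x_v,x_Z)\bigr| .$$

**Definition 2.** A network is *$\lambda$-faithful*, for $0<\lambda\le 1$, if $\mathrm{dep}(u,v\mid Z)\ge\lambda$ whenever $u$ and $v$ are at distance at most two in the skeleton, $|Z|\le d$, and $Z$ does not d-separate $u$ from $v$.

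This is a version of restricted strong faithfulness (Uhler et al. 2013).

**Definition 3.** Fix $\Delta\ge1$ and $0<\gamma\le1/r$. A network is *regular* if all its table entries are at least $\gamma$ and its moral graph has maximum degree at most $\Delta$. A DAG is *admissible* if every subgraph of its moral graph has a node of degree at most $\Delta$. A network is admissible if its DAG is admissible and all its table entries are at least $\gamma$.

Regular networks are admissible, and every forest is an admissible DAG. A *static search* over a class $\mathcal G$ of DAGs takes local scores $s(v,\Pi)$ and returns a DAG in $\mathcal G$ maximising $\sum_v s(v,\mathrm{pa}(v))$.

## 4 Two Adaptation Methods

Both methods take an accuracy parameter $\varepsilon\in(0,1/2]$.

### 4.1 Averaging over an Equivalence Class

The first method estimates the equivalence class from recent data. It then averages over the members of the class in a way that retains what has been learned about unchanged mechanisms.

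**Candidates.** Let $w=\lceil C_0\lambda^{-2}\log(n/\varepsilon)\rceil$, where $C_0$ is a large constant depending on $r$ and $d$. Cut time into windows $W_k=((k-1)w,kw]$. From each window we estimate a DAG, following Spirtes et al. (2001):

1. Declare $u,v$ nonadjacent if some $Z$ with $|Z|\le d$ has empirical $\mathrm{dep}(u,v\mid Z)<\lambda/2$, and record one such $Z$.
2. Make each path $u-y-v$ with nonadjacent ends a v-structure if and only if $y$ is not in the recorded set.
3. Find a DAG with this skeleton and these v-structures (Dor and Tarsi 1992). If there is none, or if its in-degree exceeds $d$, return the empty graph.

For $k\le0$, the estimate is the DAG of $\mathcal B_0$. For $t\in W_k$, the *candidates* $H_t$ and $H'_t$ are the estimates from $W_{k-1}$ and $W_{k-2}$.

**Forecasters.** Let $\alpha=\varepsilon/n$ and $M=\lceil rn/\varepsilon\rceil$. For each node $v$ and each possible parent set $\Pi$, a mixer $q_{v,\Pi}$ predicts $x_v$ from $x_\Pi$. Its options are all tables whose entries are positive multiples of $1/M$. Every table $p$ has a *rounding* among the options that is entrywise at least $(1-\alpha)p$. To get it, take numerators $\lfloor (M-r)p\rfloor+1$ and distribute the surplus of each row arbitrarily.

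**Contexts.** A *context* is a pair $\chi=(U,\Pi)$, where $U$ is a connected chordal graph on a subset of $V$ and $\Pi$ is a set of other nodes. The *top contexts* of a DAG are the pairs (skeleton on $\tau$, $\Pi_\tau$), one for each chain component $\tau$.

For $v\in U$, take a moral orientation of $U$ with source $v$, and give $v$ two new nonadjacent parents. All DAGs obtained in this way are equivalent. By Theorem 1, $v$ and the two new nodes form singleton chain components. Every other chain component $\tau$ has a nonempty set $\Pi_\tau\subseteq U$ of outside parents, and defines a *subcontext* $(U[\tau],\Pi\cup\Pi_\tau)$. Let $\mathrm{sub}(\chi,v)$ be the set of these subcontexts. This is the recursion by which He et al. (2015) count equivalent DAGs.

Each context has a mixer, with parameter $\alpha$, whose options are its nodes. Define
$$f_{\chi,v}=q_{v,\Pi}\prod_{\chi'\in\mathrm{sub}(\chi,v)}p_{\chi'},\qquad p_\chi=\sum_{v\in U}\omega_\chi(v)f_{\chi,v},\qquad \hat P_H=\prod_{\chi\text{ top in }H}p_\chi. \tag{2}$$

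By Theorem 1 and induction on $|U|$, every complete set of choices in this recursion produces a DAG equivalent to $H$. Thus $\hat P_H$ is a mixture of BNs. It depends on $H$ only through the equivalence class.

Each level of the recursion enlarges $\Pi$, so there are at most $d+1$ levels. The total size of the contexts grows by a factor of at most $n$ per level, so it is $O(n^{d+1})$. Hence $\hat P_H$ can be evaluated and sampled in polynomial time.

**Algorithm 1.** At time $t$:

1. Form all contexts reachable from $H_t$ and $H'_t$. Those present at time $t-1$ keep their weights. New ones start with uniform weights.
2. Report $Q_t=\frac12(\hat P_{H_t}+\hat P_{H'_t})$.
3. Read $x_t$, and update all forecasters and the mixers of all these contexts.

At the start, the mixers used by $\mathcal B_0$ put weight $1-\alpha$ on the source or rounded table that $\mathcal B_0$ prescribes, and spread the remainder uniformly. All other mixers start uniform.

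*Example.* Let the generating DAG be the chain $v_1\to\dots\to v_n$, in which each node is a noisy copy of its parent. Changing the table of $v_1$ can change all $n$ tables of the reversed chain. Algorithm 1 has one top context, with a weight for each possible root. The term for the root $v_1$ has only one table to relearn, and the mixer can move to that term at a cost of about $\log(n/\alpha)$.

### 4.2 Adapting by Static Search

Without a faithfulness margin, the equivalence class cannot be estimated reliably. The second method works instead in coordinates that are shared by all networks representing the same distribution.

A *cell* $a$ is an assignment of nonzero states to between 1 and $d+1$ variables. Let $\phi_a(x)$ be the indicator that $x$ agrees with $a$. A network with positive tables has a unique expansion
$$\log P_{\mathcal B}(x)=\theta_\varnothing(\mathcal B)+\sum_a\theta_a(\mathcal B)\phi_a(x). \tag{3}$$
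This is the canonical parametrisation, used for stationary learning by Abbeel et al. (2006).

We append $n$ further coordinates, which hold the numbers of children of the nodes and have $\phi\equiv0$. This gives a vector $\theta(\mathcal B)\in\mathbb R^N$, with $N=O(n^{d+1})$, that does not include $\theta_\varnothing$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_*$ for the Euclidean norm of the cell coordinates alone.

Both $\theta_\varnothing$ and $\theta$ are sums of one term per mechanism. If all table entries are at least $\gamma$, each term of $\theta$ has at most $r^{d+1}+d$ nonzero coordinates, each of absolute value at most $L_0=2^{d+1}\log(1/\gamma)$. Let $L=\lceil(\Delta+1)L_0\rceil$. All coordinates of a regular network then lie in $[-L,L]$. For an admissible network they lie in $[-nL,nL]$, and $-nL\le\theta_\varnothing\le0$.

Let $\mathcal Y$ be the set of multiples of $1/\lceil N/\varepsilon\rceil$ in $[-L,L]$. For a regular network $R$, let $\nu_a(R)$ be the distribution with mean $\theta_a(R)$ on the two grid points adjacent to that value. With $\kappa$ the constant of Lemma 12 below, set
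$$\alpha=\frac\varepsilon N,\qquad \Lambda=\log\frac{|\mathcal Y|}\alpha,\qquad \eta=\min\Bigl\{\frac1{4L},\frac1{8\kappa}\Bigr\},$$
$$\rho=\frac{\varepsilon}{4Nn^2L^2},\qquad J=\Bigl\lceil\frac{2N(N\Lambda+nL+1)}{\rho\,\varepsilon^2}\Bigr\rceil .$$

**Algorithm 2.** Keep a distribution $\pi_a$ on $\mathcal Y$ for each of the $N$ coordinates. Initially $\pi_a=(1-\alpha)\nu_a(\mathcal B_0)+\alpha/|\mathcal Y|$. At time $t$, given a class $\mathcal G_t$ of admissible DAGs:

1. Set $z^1=0\in\mathbb R^N$. For $j=1,\dots,J$:
   - let $\pi^j_a(y)\propto\pi_a(y)e^{z^j_ay}$, and let $m^j$ be the vector of the means of these distributions;
   - let $Q^j$ maximise $\eta\,\theta_\varnothing(Q)-\langle z^j,\theta(Q)\rangle$ over the admissible networks $Q$ with DAG in $\mathcal G_t$;
   - set $z^{j+1}=z^j+\rho\,(\theta(Q^j)-m^j)$.
2. Report $Q^j$ for a uniformly random $j$. Let $\bar\pi_a$ and $\bar m$ be the averages of $\pi^j_a$ and $m^j$ over $j$.
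3. Read $x_t$, and set $\pi'_a(y)=\bar\pi_a(y)\bigl(1+\eta\,\phi_a(x_t)(y-\bar m_a)\bigr)$.
4. Set $\pi_a=(1-\alpha)\pi'_a+\alpha/|\mathcal Y|$.

Step 3 gives a probability distribution, because $\bar\pi_a$ has mean $\bar m_a$ and $2L\eta\le1/2$.

The maximisation in Step 1 is one static search. Its objective is a sum over mechanisms. For a fixed parent set, each row of the table contributes $\sum_k c_k\log p_k$, which is to be maximised subject to $p_k\ge\gamma$. If some $c_k$ is positive, the optimum is $p_k=\max\{\gamma,c_k/\mu\}$ for a normalising $\mu>0$. Otherwise the function is convex, and it suffices to try the $r$ vertices of the feasible set.

Updating componentwise and then returning to the convex hull of the structures is the scheme of Koolen et al. (2010). Step 3 is the Prod update of Cesa-Bianchi et al. (2007), used componentwise by Koolen and van Erven (2015). Step 1 resembles herding (Welling 2009).

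## 5 Formal Correctness

**Theorem 4.** *Suppose that all networks in the stream are $\lambda$-faithful and that any two shifts are at least $2w$ apart. Then Algorithm 1 satisfies*
$$\mathrm{dev}\le C\bigl(\sigma\lambda^{-2}\log(n/\varepsilon)+\varepsilon\bigr),$$
*where $C$ depends only on $r$ and $d$. For fixed $r$ and $d$, its time per observation and its memory are polynomial in $n$, $1/\varepsilon$ and $1/\lambda$.*

**Theorem 5.** *Let $\mathcal G$ be a class of admissible DAGs. Suppose that all networks in the stream are regular and have their DAGs in $\mathcal G$. Then Algorithm 2, with $\mathcal G_t=\mathcal G$, always reports a single BN with DAG in $\mathcal G$, and*
$$\mathrm{dev}\le C\bigl(\sigma\log(n/\varepsilon)+\varepsilon\bigr),$$
*where $C$ depends only on $r,d,\Delta,\gamma$. For fixed values of these, it uses $\mathrm{poly}(n,1/\varepsilon)$ operations and static searches over $\mathcal G$ per observation.*

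**Corollary 6.** *For fixed $r,d,\Delta,\gamma$, a method that reports a single BN attains in polynomial time*

1. *the bound of Theorem 5, on all streams of regular forests (in-degree at most one);*
2. *the bound of Theorem 4, with $C$ also depending on $\Delta$ and $\gamma$, on streams of regular networks that satisfy the hypotheses of that theorem.*

**Theorem 7.** *Let $T\ge\log n$, let $S\ge1$ be an integer, and put $\sigma=S/T$. For every method there is a stream with at most $S$ changes on which*
$$\mathrm{dev}\ge c\,\min\{n,\ \sigma\log(n+1/\sigma)\},$$
*where $c>0$ is absolute. Every DAG in this stream is a set of disjoint arcs, and all table entries are at least $1/(2r)$. Every network is $\lambda_0$-faithful with $\lambda_0=1/(8r^{2d+1})$, and any two shifts are at least $n/(10\sigma)$ apart.*

With $\varepsilon=\min\{\sigma,1/2\}$ and fixed $\lambda$, the upper bounds become $O(\sigma\log(n+1/\sigma))$. Theorem 7 matches Theorem 4 when $\lambda\le\lambda_0$ and $\sigma\le n/(20w)$. The latter is essentially the whole range, since the spacing assumption forces $S\le n(1+T/2w)$. It matches Theorem 5, capped at the trivial bound, when $\gamma\le1/(2r)$ and $\mathcal G$ contains all sets of disjoint arcs. If $\sigma$ is unknown, the choice $\varepsilon=1/(2T)$ gives a total loss of $O(1+S\log(nT))$.

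In the proofs, $C$ and $c$ denote positive constants that may change from line to line. They depend only on the parameters named in the theorem being proved.

### 5.1 Local Changes Disturb Few Contexts

A single change can split or merge large chain components. We show that it nevertheless affects only a bounded number of the choices that describe the generating DAG.

For a DAG $G$ and a node $v$, the *block* $K_G(v)$ is the smallest set $K\ni v$ that is closed under the following rule:

> if $\mathrm{pa}(y)=\mathrm{pa}(v)\cup D$ for a nonempty complete set $D\subseteq K$, then $y\in K$.

The block consists of $v$ and some of its descendants. On it, $G$ is a moral orientation with source $v$, and the parents of each member outside the block are exactly $\mathrm{pa}(v)$. Put
$$\chi_G(v)=(\text{skeleton on }K_G(v),\ \mathrm{pa}_G(v)).$$

**Lemma 8.** *A chain component $\tau$ of $G$ with source $v$ equals $K_G(v)$.*

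*Proof.* We have $\mathrm{pa}(v)=\Pi_\tau$. The parents of any other node of $\tau$ are $\Pi_\tau$ together with a nonempty complete subset of $\tau$. Induction along a topological order gives $\tau\subseteq K_G(v)$.

It remains to show that $\tau$ is closed under the rule. Suppose that $y\notin\tau$ has parents $\Pi_\tau\cup D$, with $D\subseteq\tau$ nonempty and complete. Reorient $\tau$ so that $D$ comes first, and let $u$ be the last node of $D$. Then $u\to y$ is covered, so it is reversed in an equivalent DAG. This puts $y$ in $\tau$, a contradiction. ∎

**Lemma 9.** *Start from the top contexts of $G$. In each context reached, choose the node that is its source in $G$, and pass to the subcontexts of that choice. Then each node $v$ is chosen exactly once, in the context $\chi_G(v)$.*

*If $G$ and $G'$ differ in $s$ parent sets, then $\chi_G(v)\ne\chi_{G'}(v)$ for at most $2(d+1)s$ nodes $v$.*

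*Proof.* We first show that blocks are nested. Let $u\in K_G(v)\setminus\{v\}$, so that $\mathrm{pa}(u)=\mathrm{pa}(v)\cup D$ with $D\subseteq K_G(v)$ complete. Suppose that $y$ enters $K_G(u)$ through a complete set $D'$, and assume inductively that $D'\subseteq K_G(v)$. Every node of $D'$ has all of $D$ as parents, so $D\cup D'$ is complete and $y\in K_G(v)$. Hence $K_G(u)\subseteq K_G(v)\setminus\{v\}$.

By Lemma 8, the top contexts have the claimed form. Suppose that $\chi_G(v)$ is reached, and write $K=K_G(v)$. Let $G^+$ be $G[K]$ with two new parents added to $v$. By Lemma 8 applied to $G^+$, a subcontext with source $u$ has node set $K_{G^+}(u)$. Its second entry is $\mathrm{pa}_G(v)\cup\mathrm{pa}_{G^+}(u)=\mathrm{pa}_G(u)$.

Both $K_{G^+}(u)$ and $K_G(u)$ lie in $K\setminus\{v\}$. On that set, the parent sets in the two graphs differ by exactly $\mathrm{pa}_G(v)$, so the two closure rules coincide. The subcontext is therefore $\chi_G(u)$. The subcontexts partition $K\setminus\{v\}$, and the first claim follows by induction.

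In particular, each node lies in at most $d+1$ blocks, one per level. Let $F$ be the set of nodes whose parents differ in $G$ and $G'$. Suppose that neither $K_G(v)$ nor $K_{G'}(v)$ meets $F$. Nodes outside $F$ have the same parents, and the same adjacencies among themselves, in both graphs. Each application of the rule in one graph is then valid in the other, so $\chi_G(v)=\chi_{G'}(v)$. At most $2(d+1)s$ nodes $v$ remain. ∎

**Lemma 10.** *Let $R_0=\mathcal B_0,R_1,\dots,R_T$ be networks such that the DAG of $R_t$ is equivalent to $H_t$ or to $H'_t$ for each $t\ge1$. Let $I$ be the number of times at which $H_t$ and $H'_t$ are not equivalent. For every sequence of observations, Algorithm 1 satisfies*
$$\sum_{t=1}^T\log\frac{R_t(x_t)}{Q_t(x_t)}\le C\bigl(S(R)\log(n/\varepsilon)+\varepsilon T\bigr)+I\log2 .$$

*Proof.* Fix $t$, and let $R_t$ have DAG $G$ and tables $p_v$. We have $Q_t=\hat P_G$ if the candidates are equivalent, and $Q_t\ge\hat P_G/2$ in any case. By Lemma 9, the recursion (2) telescopes:
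$$\log\frac{R_t}{\hat P_G}=\sum_v\log\frac{p_v}{q_{v,\mathrm{pa}(v)}}+\sum_v\log\frac{f_{\chi_G(v),v}}{p_{\chi_G(v)}} .$$

For each $v$, cut $\{0,\dots,T\}$ into maximal intervals. For the first sum, use intervals on which the mechanism of $v$ is constant. For the second, use intervals on which $\chi_G(v)$ is constant. On each interval a single mixer is running throughout, and it is compared with a single option. So (1) applies, with a further $2\alpha$ per step for the rounding of tables.

An interval of length $\ell$ contributes at most $2\alpha+4\alpha\ell$ if it begins at time 0, and at most $C\log(n/\varepsilon)+4\alpha\ell$ otherwise. By Lemma 9, there are at most $(2d+3)S(R)$ intervals of the second kind. The terms involving $\alpha$ add up to $O(\alpha nT)=O(\varepsilon T)$. ∎

We next construct a suitable sequence $R$. Put $\delta=(\varepsilon/n)^2$.

**Lemma 11.** *Under the hypotheses of Theorem 4, there is a sequence $R$ as in Lemma 10, with $R_t$ determined by the stream and $x_1,\dots,x_{t-1}$, such that*
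$$\mathbb E\,S(R)\le2S+2n\delta T,\qquad \mathbb E\,I\le3wS+2\delta T,$$
$$\sum_t\mathbb E\,\mathrm{KL}(P_t\|R_t)\le(3wS+n\delta T)\log r .$$
*Every table of $R_t$ is uniform or is a table of $\mathcal B_t$.*

*Proof.* Put $\mathcal B_t=\mathcal B_0$ for $t<0$, and call a window *clean* if the network is constant on it. By Hoeffding's inequality, for $C_0$ large enough, with probability at least $1-\delta$ all empirical probabilities on at most $d+2$ variables in a clean window are accurate to within $\lambda/10$. Every empirical value of $\mathrm{dep}$ is then accurate to within $0.4\lambda$.

Two nonadjacent nodes are d-separated by the parents of one of them, so the estimated skeleton is correct. The set recorded for a pair at distance two really does d-separate that pair, so the v-structures are correct too. The estimate is thus equivalent to the true DAG.

Since shifts are at least $2w$ apart, at least one of $W_{k-1}$ and $W_{k-2}$ is clean. Take the later clean one, and let $G^*_k$ be the true DAG on it. If the estimate from this window is equivalent to $G^*_k$, put $G_k=G^*_k$. Otherwise say that $k$ *fails*, and let $G_k$ be the estimate. Each $k$ fails with probability at most $\delta$.

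For $t\in W_k$, let $R_t$ have DAG $G_k$. A node gets its table from $\mathcal B_t$ if it has the same parents there, and the uniform table otherwise.

The graphs $G^*_k$ occur in chronological order, so they undergo at most $S$ changes of parent set in total. Each failure adds at most $2n$ more. The mechanism of $v$ in $R_t$ is determined by its parents in $G_k$ and its mechanism in $\mathcal B_t$. This proves the first bound.

If there is no shift in $(t-3w,t]$, the candidates are equivalent except with probability $2\delta$. This proves the second bound.

In $\log(P_t/R_t)$ the shared mechanisms cancel, and every other node contributes at most $\log r$. Unless $k$ fails, each such node has changed during $(t-3w,t]$. This proves the third bound. ∎

**Proof of Theorem 4.** Given the past, the expectation of $\log(R_t(x_t)/Q_t(x_t))$ is $\mathrm{KL}(P_t\|Q_t)-\mathrm{KL}(P_t\|R_t)$. Take expectations in Lemma 10, insert Lemma 11, and use $n\delta\log(n/\varepsilon)\le\varepsilon$. For the running time, note that there are polynomially many mixers, each with polynomially many options. ∎

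### 5.2 Divergence Controls the Coordinates

The next lemma compares networks whose graphs are unrelated. It plays the role of a Bernstein condition, which is known to turn second-order regret bounds into fast rates (Koolen et al. 2016). Its first step bounds the divergences between the full conditionals, which are the distributions that Nielsen and Nielsen monitor for conflict.

**Lemma 12.** *There is a constant $\kappa=\kappa(r,d,\Delta,\gamma)$ with the following property. Let $P$ be regular and let $Q^1,\dots,Q^J$ be admissible. Suppose that each node has at most $L+1$ children on average over $j$. Then $\bar\theta=\frac1J\sum_j\theta(Q^j)$ satisfies*
$$|\theta(P)-\bar\theta|_*^2\le\frac\kappa J\sum_j\mathrm{KL}(P\|Q^j).$$

*Proof.* Let $h(s)=s^2$ for $0\le s\le1$, and $h(s)=2s-1$ for $s\ge1$. This function is convex and increasing, and $h(bs)\le b^2h(s)$ for $b\ge1$.

Changing one variable changes at most $\Delta+1$ factors of $P$. So every full conditional probability under $P$ is at least $\beta=\gamma^{\Delta+1}/r$. Consequently $P(x_A\mid x_{V\setminus A})\ge\beta^{|A|}$ for every set $A$.

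In Steps 1–3 we fix one admissible $Q$, and put $f=\log(Q/P)$ and $\xi=\theta(Q)-\theta(P)$.

*Step 1: full conditionals.* Let $\Gamma$ be the union of the two moral graphs. Every subgraph of $\Gamma$ has a node of degree at most $2\Delta$. We can therefore order the nodes so that each has at most $2\Delta$ later neighbours, and we can colour $\Gamma$ with $2\Delta+1$ colours. Put
$$k_v=\mathbb E_P\,\mathrm{KL}\bigl(P(\cdot\mid x_{V\setminus v})\,\|\,Q(\cdot\mid x_{V\setminus v})\bigr).$$
Given all the other variables, the variables of one colour are independent under both $P$ and $Q$. By the chain rule, their values $k_v$ sum to at most $\mathrm{KL}(P\|Q)$. Hence
$$\sum_vk_v\le(2\Delta+1)\,\mathrm{KL}(P\|Q). \tag{4}$$

*Step 2: oscillations.* Let $o_v(x)$ be the maximum minus the minimum of $f$ as $x_v$ varies with the other coordinates fixed. Condition on those coordinates, and let $g=f-\mathbb E f$, with expectations taken under the full conditional of $P$. Then $\max g\ge\beta o_v$. The conditional divergence equals
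$$\log\mathbb E\,e^g=\log\bigl(1+\mathbb E(e^g-1-g)\bigr)\ge\log\bigl(1+\beta(e^{\beta o_v}-1-\beta o_v)\bigr)\ge c\,h(o_v).$$
The last inequality holds because the expression before it is continuous and positive for $o_v>0$, quadratic near zero, and linear at infinity. By Jensen's inequality, $h(\mathbb E_P\,o_v)\le Ck_v$.

*Step 3: coefficients.* Let $a$ be a cell with domain $A$. Let $D_af$ be the mixed difference of $f$ that takes, in each coordinate $v\in A$, the value at state $a_v$ minus the value at state 0. By (3),
$$D_af(x)=\xi_a+\sum_{a'\supsetneq a}\xi_{a'}\,\phi_{a'\setminus a}(x). \tag{5}$$

Put $e_a=\mathbb E_P|D_af|$. For any $v\in A$, the value $|D_af(x)|$ is at most a sum of $2^{|A|-1}$ values of $o_v$, taken at points obtained from $x$ by resetting $x_A$ to fixed states. Such a reset increases the expectation of a nonnegative function by a factor of at most $\beta^{-|A|}$. Hence $h(e_a)\le Ck_v$ for each $v\in A$.

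Let $\mathcal S$ be the set of cells whose domain lies inside a family of $P$ or of $Q$. All other cells have $\xi_a=0$. The domain of a cell in $\mathcal S$ is complete in $\Gamma$, and we charge the cell to the first node of its domain. Each node is charged at most $r^{2\Delta+1}$ times. By (4),
$$\sum_{a\in\mathcal S}h(e_a)\le C\,\mathrm{KL}(P\|Q). \tag{6}$$

From (5) we get $|\xi_a|\le e_a+\sum_{a'\supsetneq a}|\xi_{a'}|$. Iterate this inequality. The number of chains between two cells is bounded in terms of $d$, so
$$|\xi_a|\le C\sum_{a'\in\mathcal S,\ a'\supseteq a}e_{a'}. \tag{7}$$
For any $v\in A$, this sum has at most $r^{d+1}(\Delta+2+|\mathrm{ch}_Q(v)|)$ terms.

*Step 4: averaging.* Apply the above to each $Q^j$, writing $\mathcal S^j$ and $e^j$ for the corresponding quantities. Put $\bar\xi=\bar\theta-\theta(P)$. By the assumption on children, $|\bar\xi_a|\le L+(L+2)L_0$, and so $\bar\xi_a^2\le Ch(|\bar\xi_a|)$.

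By the same assumption, the average number of terms in (7) is at most $b=r^{d+1}(\Delta+L+3)$. Apply Jensen's inequality with weights $1/(bJ)$, which sum to at most 1, and use $h(0)=0$. This gives
$$\bar\xi_a^2\le\frac CJ\sum_j\ \sum_{a'\in\mathcal S^j,\ a'\supseteq a}h(e^j_{a'}).$$
Now sum over $a$. Each $a'$ contains at most $2^{d+1}$ cells, so (6) completes the proof. ∎

**Lemma 13.** *Let all networks in the stream be regular. Let $R_0=\mathcal B_0,R_1,\dots,R_T$ be regular networks such that the DAG of $R_t$ lies in $\mathcal G_t$ for each $t\ge1$. Suppose that $R_t$ and $\mathcal G_t$ are determined by the stream and $x_1,\dots,x_{t-1}$. Then Algorithm 2 satisfies*
$$T\cdot\mathrm{dev}\le3\sum_t\mathbb E\,\mathrm{KL}(P_t\|R_t)+C\bigl(\mathbb E\,S(R)\log(n/\varepsilon)+\varepsilon T\bigr).$$

*Proof.* We follow the potential $\Phi=\sum_a\mathrm{KL}(\nu_a(R_t)\|\pi_a)\ge0$, where the sum is over all $N$ coordinates. Initially $\Phi\le2\varepsilon$.

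Between rounds we have $\pi_a\ge\alpha/|\mathcal Y|$, so each term of $\Phi$ lies in $[0,\Lambda]$. Changing one mechanism of $R$ alters at most $2(r^{d+1}+d)$ coordinates. All changes of $R$ together therefore raise $\Phi$ by at most $CS(R)\log(n/\varepsilon)$.

Fix a round. Write $R=R_t$, $u=\theta(R)$, $\nu_a=\nu_a(R)$ and $g^j=\theta(Q^j)-m^j$. Bars denote averages over $j$.

*Step 1 of the algorithm.* Since $\mathrm{KL}(\pi^j_a\|\pi_a)\ge0$, we have $\log\mathbb E_{\pi_a}e^{z^j_ay}\le z^j_am^j_a$. The distribution $\nu_a$ has mean $u_a$, and $Q^j$ scores at least as well as $R$. Hence
$$\sum_a\mathbb E_{\nu_a}\log\frac{\pi^j_a}{\pi_a}\ \ge\ \langle z^j,u-m^j\rangle\ \ge\ \eta\bigl(\theta_\varnothing(R)-\theta_\varnothing(Q^j)\bigr)+\langle z^j,g^j\rangle .$$

We have $z^{J+1}=\rho J\bar g$ and $\|g^j\|^2\le4Nn^2L^2$. Expanding $\|z^{J+1}\|^2$ step by step gives
$$\frac1J\sum_j\langle z^j,g^j\rangle=\frac{\rho J}2\|\bar g\|^2-\frac\rho{2J}\sum_j\|g^j\|^2\ge\frac{\rho J}2\|\bar g\|^2-\frac\varepsilon2 .$$
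By concavity of the logarithm, replacing $\pi$ by $\bar\pi$ lowers $\Phi$ by at least
$$\eta\bigl(\theta_\varnothing(R)-\bar\theta_\varnothing\bigr)+\frac{\rho J}2\|\bar g\|^2-\frac\varepsilon2. \tag{8}$$

This decrease is at most $N\Lambda$, and the first term of (8) is at least $-nL$. By the choice of $J$, it follows that
$$\|\bar\theta-\bar m\|=\|\bar g\|\le\varepsilon/\sqrt N. \tag{9}$$
Since $\bar m\in[-L,L]^N$, each node has at most $L+1$ children on average. So Lemma 12 applies to $Q^1,\dots,Q^J$.

*Steps 3 and 4 of the algorithm.* We use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and the fact that the variances of the $\nu_a$ sum to at most $\varepsilon$. Replacing $\bar\pi$ by $\pi'$ lowers $\Phi$ by at least
$$\eta\langle\phi(x_t),u-\bar m\rangle-\eta^2\bigl(|u-\bar m|_*^2+\varepsilon\bigr)\ \ge\ \eta\langle\phi(x_t),u-\bar\theta\rangle-2\eta^2|u-\bar\theta|_*^2-\varepsilon, \tag{10}$$
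where the inequality uses (9). Step 4 raises $\Phi$ by at most $2\alpha N=2\varepsilon$.

By (3), the first term of (8) and the first term on the right of (10) add up to $\eta$ times an average log-likelihood ratio. Summing over the rounds gives
$$\sum_t\Bigl[\frac\eta J\sum_j\log\frac{R_t(x_t)}{Q^j_t(x_t)}-2\eta^2|\theta(R_t)-\bar\theta_t|_*^2\Bigr]\le CS(R)\log(n/\varepsilon)+6\varepsilon T. \tag{11}$$

Put $k_t=\frac1J\sum_j\mathrm{KL}(P_t\|Q^j_t)$ and $k'_t=\mathrm{KL}(P_t\|R_t)$. Apply Lemma 12 once to the networks $Q^j_t$ and once to $R_t$ alone. This gives
$$|\theta(R_t)-\bar\theta_t|_*^2\le2\kappa(k_t+k'_t).$$
Given the past, the expectation of the bracket in (11) is therefore at least
$$\eta(k_t-k'_t)-4\eta^2\kappa(k_t+k'_t)\ge\tfrac\eta2(k_t-3k'_t).$$
Since $T\cdot\mathrm{dev}=\sum_t\mathbb E\,k_t$, the lemma follows. ∎

**Proof of Theorem 5.** Apply Lemma 13 with $R_t=\mathcal B_t$. The quantities $N$, $|\mathcal Y|$ and $J$ are polynomial in $n$ and $1/\varepsilon$. ∎

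**Proof of Corollary 6.** For part 1, take $d=1$ and let $\mathcal G$ consist of all forests. The static search is then an optimum branching problem, which is solvable in polynomial time (Edmonds 1967).

For part 2, compute the candidates as in Section 4.1, replacing an estimate by the empty graph if its moral graph has a node of degree above $\Delta$. Equivalent DAGs have the same moral graph, so correct estimates are unaffected. Run Algorithm 2 with $\mathcal G_t$ the union of the equivalence classes of $H_t$ and $H'_t$.

By Lemma 9, the recursion (2) reaches every DAG in a class. Replacing forecasters by local scores, products by sums, and mixtures by maxima turns it into a polynomial-time static search. The sequence $R$ of Lemma 11 is now regular, and Lemma 13 gives the bound. ∎

### 5.3 The Lower Bound

**Proof of Theorem 7.** Let $\mathcal B_0$ be the empty network with uniform tables. Put
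$$s=\min\{S,\lfloor n/3\rfloor\},\qquad m=\min\{\lfloor S/s\rfloor,T\},\qquad \ell=\lfloor T/m\rfloor .$$
Cut time into $m$ periods, each of length at least $\ell$. Designate $s$ nodes as *targets*. The other nodes are *sources*, and they remain independent and uniform.

At the start of each period, the targets receive distinct sources as parents, uniformly at random. Each target also receives an independent number $p$, uniform on $[1/4,1/2]$. It copies its parent with probability $p$, and otherwise takes a uniform state.

There are at most $ms\le S$ changes, and all table entries are at least $1/(2r)$. The two ends of an arc are jointly independent of any set $Z$ of other nodes. For $|Z|\le d$ this gives $\mathrm{dep}\ge r^{-2d}(p/r)(1-1/r)\ge\lambda_0$. If $m\ge2$, then $s\ge n/5$, and $\ell\ge Ts/(2S)\ge n/(10\sigma)$.

Let $\Theta_i$ be the parent and copying probability of target $i$ in a given period, and let $\Theta=(\Theta_1,\dots,\Theta_s)$. It is independent of all earlier data. By the chain rule, the expected loss of any method over the first $\ell$ steps of the period is at least the mutual information between $\Theta$ and those $\ell$ observations. This in turn is at least
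$$\sum_i I(\Theta_i;Y_i\mid\Theta_1,\dots,\Theta_{i-1}),$$
where $Y_i$ consists of the $\ell$ observations of the sources and of target $i$.

Fix $i$ and the earlier parameters. The parent of $i$ is uniform on $n'\ge n/3+1$ sources. Let $\Theta_i'$ be an independent copy of $\Theta_i$, and let $\mathsf A$ be the Hellinger affinity between the corresponding laws of one observation. We use the following bound of Haussler and Opper (1997):
$$I(\Theta_i;Y_i)\ \ge\ -\mathbb E\log\mathbb E_{\Theta'_i}\sqrt{P_{\Theta'_i}(Y_i)/P_{\Theta_i}(Y_i)}\ \ge\ -\log\mathbb E\,\mathsf A^\ell .$$
The first inequality comes from comparing the posterior with the prior reweighted by the square root of the likelihood. The second is Jensen's inequality.

Consider the event that the target equals its parent under $\Theta_i$. It shows that the total variation distance between the two laws is at least $1/8$ if the parents differ, and at least $|p-p'|/2$ if they agree. Since $\mathsf A\le\exp(-\mathrm{TV}^2/2)$,
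$$\mathbb E\,\mathsf A^\ell\le\Bigl(1-\frac1{n'}\Bigr)e^{-\ell/128}+\frac1{n'}\min\Bigl\{1,\frac C{\sqrt\ell}\Bigr\}.$$
As $n'\ge2$, the information is at least a positive constant. It is also at least $\min\{\ell/128,\log(n'\sqrt\ell/C)\}-\log2$. Together these give $I(\Theta_i;Y_i)\ge c\min\{\ell,\log(n\ell)\}$. Hence some stream satisfies
$$T\cdot\mathrm{dev}\ge c\,ms\min\{\ell,\log(n\ell)\}.$$

If $S\le n/3$, then $ms=S$ and $\ell=T\ge\frac12\log(nT)$. The bound is then at least $cS\log(n+1/\sigma)$.

If $S>n/3$, then $s\ge n/5$ and $ms\ell\ge nT/10$. When $m=T$, we have $\ell=1$ and the bound is at least $cnT$. Otherwise $ms\ge S/2$ and $n\ell\ge\max\{n,1/\sigma\}$, so the bound is at least $c\min\{nT,S\log(n+1/\sigma)\}$. ∎

## Conclusion

In both settings, the cost of adaptation is logarithmic per changed mechanism, although the learner need never identify the graph in which the changes are local. Algorithm 2 also gives score-based adaptation a formal basis. It produces decomposable scores whose maximisers follow a changing regular network at the optimal rate, without any decision about where a shift occurred.

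The results have limits. The constants grow exponentially with $d$ and $\Delta$, the running times are polynomials of high degree, and we have run no experiments. Static search is NP-hard in general (Chickering 1996), so Theorem 5 is a reduction; it gives polynomial time only where the search does. We bound the divergence of the reports, and not their structural distance from the generating graph or how often they change. We do not know whether Theorem 5 extends to generating networks with unbounded Markov boundaries.
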